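# Adaptive Control Under Limits on Magnitude and Rate: An Order-Independent Disturbance Margin for Linear Plants Without Right-Half-Plane Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator limited in magnitude and rate can reject persistent disturbances only up to a level $\delta^*$, even when the plant is known. This paper shows that a fixed fraction of this margin survives when no model is available. The plants are multiple-input-multiple-output (MIMO), linear, stabilizable and detectable. They have no eigenvalue in the open right half plane and can be trimmed strictly inside the magnitude limit. One deterministic output feedback controller makes every such plant globally ultimately bounded, for any bounded sensor noise and any disturbance amplitude below $\kappa\delta^*$. The constant $\kappa>0$ is absolute: it does not depend on the order, the number of inputs, the parameters or the limits. If the nonzero imaginary eigenvalues are semisimple, the same controller tolerates every amplitude below $\delta^*$. An example shows that no deterministic controller does so in general. The construction is an existence proof, and its value of $\kappa$ is very small.

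## I. Introduction

Actuators are sized against the disturbances they must reject. Once their magnitude and rate limits are fixed, there is a largest persistent disturbance that can be held off. A controller that has to learn the plant spends part of this authority on probing and on its own mistakes. A designer therefore needs to know how much is spent, and whether the cost grows with the complexity of the plant.

For known plants, global stabilization by bounded inputs is possible exactly when the plant is stabilizable and has no exponentially unstable mode [2], [3]. Reference [4] adds bounds on the derivatives of the input and gives robustness to sufficiently small disturbances. Reference [5] treats two classes of sustained disturbances that do not enter with the input. All of these designs use the plant matrices.

Adaptive control under a magnitude limit is global for stable minimum phase plants [6], and has been extended to plants with one integrator [7], [8]. Reference [9] gives high probability bounds for discrete-time plants with $\|A\|\le1$, a measured state and independent noise. Reference [10] studies learning-based predictive control under stochastic noise. Gaudio, Annaswamy, Bolender and Lavretsky [1] treat MIMO output feedback with hard limits on both magnitude and rate. Their main theorem is local in the state and in the parameter error, and requires a minimum phase plant of known order with matched uncertainty. To our knowledge, none of these results compares the disturbance tolerated by the adaptive loop with the largest one that the actuator could reject.

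This paper makes that comparison for the limits of [1]. The plant may have any order and any zeros. It must be stabilizable and detectable, have no exponentially unstable mode, and have a trim input inside the magnitude limit. For this class, a single deterministic controller gives global ultimate boundedness:

1. up to an absolute fraction $\kappa$ of the known-plant margin $\delta^*$, for every plant;
2. up to $\delta^*$ itself, when the nonzero imaginary eigenvalues are semisimple. Integrator chains of any length are allowed.

The main difficulty is a Jordan chain of length $k$ at an unknown frequency. The accuracy needed in the frequency grows with the state, so no fixed approximate model serves for all initial conditions. Identifying first and then steering all $k$ coordinates to rest leads to constants exponential in $k$. The law proposed here cancels $1,3,9,\dots$ coordinates in successive rounds. Each round leaves a residual small enough to pay for the next one, and contains a probe that improves the frequency estimate by a fixed factor. The other ingredients are the coordinates of Teel [2], a selection rule in the manner of Blackwell [13], and switching through a list of candidates as in [11], [12].

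Section II fixes notation, and Section III defines the plants and the margin. Section IV constructs the controller, and Section V proves the main theorem. Section VI shows that $\kappa$ cannot equal one, and Section VII concludes.

## II. Preliminaries

We write $D=d/dt$ and $\mathrm{sat}_\lambda(\sigma)=\sigma\min(1,\lambda/|\sigma|)$. Norms are Euclidean. Let $\mathcal U,\mathcal V\subset\mathbb R^m$ be compact convex sets with the origin in their interiors, and let $\tau_0\ge0$.

**Definition 1.** A Lipschitz signal $u$ is *admissible* if, almost everywhere,
$$u\in\mathcal U,\qquad \dot u\in\mathcal V,\qquad u+\tau_0\dot u\in\mathcal U .$$

The choice $\tau_0=0$ gives plain magnitude and rate limits. For ellipsoids and $\tau_0>0$, these are exactly the plant inputs that the limiter of [1], with time constant $\tau_0$, can produce from an initial value in $\mathcal U$. The admissible signals form a convex set that is closed under time shifts and pointwise limits.

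**Definition 2.** A *controller* is a deterministic map from measurements $y$ to admissible inputs $u$, with $u(0)\in\mathcal U$ given, such that $u$ on $[0,t]$ depends only on $y$ on $[0,t]$.

## III. Problem Formulation

Consider
$$\dot x=Ax+Bu+f+Ed,\qquad y=Cx+d_y, \tag{1}$$
where $x\in\mathbb R^n$, $f$ is constant, and the measurable signals $d,d_y$ satisfy $|d(t)|\le\delta$ and $|d_y(t)|\le\delta_y$. The controller knows the limits and the dimension of $y$. It does not know $n,A,B,C,E,f,\delta$ or $\delta_y$.

**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

**Assumption 2.** $A$ has no eigenvalue with positive real part.

**Assumption 3.** $Ax^*+Bu^*+f=0$ for some $x^*$ and some $u^*\in\operatorname{int}\mathcal U$.

Assumption 2 is necessary for any global result with bounded inputs. Constant commands are included as in [1], by appending a measured state $\dot x_e=z-z_{cmd}$ and placing the command in $f$. Boundedness of $x_e$ then gives zero mean tracking error.

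### A. The Disturbance Margin

Let $\psi(t)$ range over the real row solutions of $\dot\psi=-\psi A$ that are bounded on $\mathbb R$. These are almost periodic. With the maximum taken over admissible inputs, define
$$h_u(\psi)=\liminf_{T\to\infty}\frac1T\max_u\int_0^T\psi B(u^*-u)\,dt,\qquad h_d(\psi)=\lim_{T\to\infty}\frac1T\int_0^T|\psi E|\,dt,$$
$$\delta^*=\inf\{h_u(\psi)/h_d(\psi):h_d(\psi)>0\}. \tag{2}$$
An empty infimum is $+\infty$. Taking $u^*-u$ to be a small multiple of $(\psi B)^T$ and using stabilizability shows that $h_u(\psi)>0$ for $\psi\ne0$. Both functions are Lipschitz and positively homogeneous, so $\delta^*>0$.

**Proposition 1.** Let Assumptions 1–3 hold. If $\delta>\delta^*$, some disturbance makes $x$ unbounded under every admissible input. If $\delta<\delta^*$, a controller designed with knowledge of the plant makes $x$ ultimately bounded from every initial state.

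*Proof.* If $h_u(\psi)<\delta h_d(\psi)$, choose $d$ so that $\psi Ed=\delta|\psi E|$. Since $D[\psi(x-x^*)]=\psi B(u-u^*)+\psi Ed$, the quantity $\psi(x-x^*)$ grows linearly along a sequence of times. The second claim is proved in Step 1 of Theorem 1. ∎

### B. Jordan Chains and Input Libraries

Choose left Jordan chains of $A$ for the eigenvalues $i\omega_j$ with $\omega_j\ge0$, $j=1,\dots,N$. Chain $j$ consists of the rows $q_j(A-i\omega_j)^l$, $0\le l<k_j$, and is real if $\omega_j=0$. Its last row $p_j$ is a left eigenvector. List the zero-frequency chains first and then the others, each group in order of nonincreasing length. By stabilizability, the rows $p_jB$ belonging to one frequency are linearly independent.

Call $\tilde u$ *$\mu$-admissible* if $u^*+\tilde u/\mu$ is admissible. For an interval $I$ with left endpoint $t_I$, put
$$\mathcal F_I(\tilde u,d)=\Big(\int_Ie^{-i\omega_j(t-t_I)}p_j(B\tilde u+Ed)\,dt\Big)_{j=1}^N .$$
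This vector lies in the space of $Q\in\mathbb C^N$ with $Q_j$ real when $\omega_j=0$. We give that space the inner product $\langle Q,Q'\rangle=\operatorname{Re}\sum_j\overline{Q_j}Q_j'$.

**Lemma 1.** Let $0<\mu\le1$ and $\delta<\mu\delta^*$. There is $\eta>0$ with the following property. For every large integer $T$ there is a finite library $\mathcal L$ of $\mu$-admissible inputs on $[0,T]$, piecewise linear with rational nodes and zero at both ends, such that
$$\min_{\tilde u\in\mathcal L}\ \sup_{|d|\le\delta}\ \langle Q,\mathcal F_{[0,T]}(\tilde u,d)\rangle\le-2\eta T|Q|\qquad\text{for all }Q. \tag{3}$$

*Proof.* The pairing equals $\int_0^T\psi(B\tilde u+Ed)\,dt$ with $\psi=\operatorname{Re}\sum_j\overline{Q_j}e^{-i\omega_jt}p_j$. First minimize over all $\mu$-admissible inputs and divide by $T$. The resulting functions of $Q$ are Lipschitz uniformly in $T$. Their upper limit is $\delta h_d(\psi)-\mu h_u(\psi)$, which is negative for $Q\ne0$. By compactness they are at most $-4\eta$ on the unit sphere, for some $\eta>0$ and all large $T$.

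Multiply each input by $1-e^{-c\min(t,T-t)}$. For small $c>0$ this preserves $\mu$-admissibility, by convexity and Assumption 3. It changes $\mathcal F_{[0,T]}$ by an amount bounded independently of $T$. Finally, the inputs are equicontinuous. Shrinking them slightly, interpolating and rounding gives a finite library at a further cost of at most $\eta T|Q|$. ∎

## IV. Adaptive Control Design

The controller switches through a list of candidates. Each candidate combines an estimator, holding laws and recovery laws. We describe these for a candidate whose parameters are within $\varepsilon$ of the correct ones. Such approximations carry a bar; for example, $|\bar u-u^*|\le\varepsilon$. Constants in $O(\cdot)$, and the generic constant $K$, may depend on the plant, the limits, $\delta$ and $\delta_y$. They do not depend on $\varepsilon$ or on the initial state.

### A. The Estimator

For each imaginary eigenvalue $i\omega$, let $\Pi_\omega$ be its spectral projection and let $|\bar\omega-\omega|\le\varepsilon$, with $\bar\omega=0$ if $\omega=0$. At time $t$, fit
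$$\sum_\omega e^{-i\tilde\omega s}P_\omega(s),\qquad|\tilde\omega-\bar\omega|\le\varepsilon,\quad\deg P_\omega<n,$$
to $y(t-s)$ in $L^2[0,1]$. The minimization is over both the frequencies and the polynomials, with ties broken lexicographically. Let $\hat Y_{\omega,r}$ be $(-1)^r$ times the $r$th derivative at $s=0$ of the term indexed by $\omega$.

By detectability, $q_j=\sum_{r<n}L_{j,r}CA^r\Pi_{\omega_j}$ for some rows $L_{j,r}$. Let $\hat q_j$ be the same expression with approximations $\bar L_{j,r}$. Expand $\hat q_j(A-i\bar\omega_j)^l(x-x^*)$ in the vectors $CA^r\Pi_{\omega_j}(x-x^*)$, and replace these by $\hat Y_{\omega_j,r}$. The result, or its real part if $\omega_j=0$, is the estimate $\hat\xi_{j,l}$. Its coefficients involve only $\bar L$ and $\bar\omega$.

**Lemma 2.** Suppose that $u\in\mathcal U$ and that the stable modes contribute $O(1)$ to $y$. For small $\varepsilon$ there are coordinates $\xi_j=(\xi_{j,l})_{l<k_j}$ of the imaginary-axis part of $x-x^*$, given by rows within $O(\varepsilon)$ of the Jordan chains, such that
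$$\begin{aligned}\dot\xi_{j,l}&=i\omega_j\xi_{j,l}+\xi_{j,l+1}+O(1),&&l<k_j-1,\\ \dot\xi_{j,l}&=i\omega_j\xi_{j,l}+p_j\big(B(u-u^*)+Ed\big)+O(\varepsilon),&&l=k_j-1,\end{aligned} \tag{4}$$
$$|\hat\xi_{j,l}-\xi_{j,l}|\le K\Big(1+\varepsilon\sum_{j'<j}|\xi_{j'}|+|\bar\omega_j-\omega_j|\sum_{l'<l}|\xi_{j,l'}|\Big). \tag{5}$$

The proof is in Appendix A. Later chains do not appear in (5), however large they are. Call chain $j$ *regular* if $k_j=1$ or $\bar\omega_j=\omega_j$, so that the last term in (5) vanishes.

### B. The Holding Law

The input is $u=\bar u+u_h+u_c$, where $u_h$ holds the first $j$ chains and $u_c$ is specified in Section IV-D. For $0<\gamma\le1$, $j'\le j$ and $0\le l<k_{j'}$, define
$$\sigma_{j',l}=\sum_{r=0}^l\binom lr\gamma^r\xi_{j',k_{j'}-1-r}, \tag{6}$$
and define $\hat\sigma$ from $\hat\xi$ in the same way. At the start of each block of length $T$, form
$$\hat Q_{j'}=\sum_l\mathrm{sat}_{\lambda_{j',l}}(\hat\sigma_{j',l})\quad(j'\le j),\qquad \hat Q_{j'}=0\quad(j'>j).$$
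On that block, $u_h$ is the element $\tilde u\in\mathcal L$ that minimizes $\langle\hat Q,\bar{\mathcal F}(\tilde u)\rangle$. Here $\bar{\mathcal F}(\tilde u)$ is a stored vector within distance one of $\mathcal F_{[0,T]}(\tilde u,0)$.

**Lemma 3.** Assume the hypotheses of Lemmas 1 and 2, and let $K_0$ and $X$ be given. Suppose that the first $j$ components of $\mathcal F_I(u_c,0)$ have norm at most $K_0+\eta|I|$ on every interval $I$. Then $T$, $\gamma$, the levels $\lambda_{j',l}$ and a number $X'$ can be chosen so that, for all small $\varepsilon$:

(a) if $|(\xi_1,\dots,\xi_j)|$ is initially at most $X$, it never exceeds $X'$;

(b) if these chains are regular, their norm is at most $X'$ after a time bounded by a polynomial in its initial value.

The proof is in Appendix B.

### C. The Recovery Law

A chain that is not regular must be brought into a fixed ball before it can be held. The model problem is
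$$(D-i\theta)^kz=v+w,\qquad|v|\le1,\quad|\dot v|\le R,\quad|w|\le\delta_0, \tag{7}$$
where $z$ is complex, its first $k$ derivatives are available, and $\theta\in[-\varepsilon,\varepsilon]$ is unknown. Fix the absolute constants
$$\Gamma=12800,\qquad a=\frac1{e\Gamma},\qquad\Lambda=10^{15},\qquad\delta_0=\frac a{16\Lambda^2}. \tag{8}$$
For real $\alpha$, put $X_l^\alpha=(D-i\alpha)^{k-l}z$ for $0\le l\le k$. Thus $X_0^\alpha$ is the force that would explain the motion if the frequency were $\alpha$. In the frame rotating at $\alpha$, $X_l^\alpha$ is an $l$-fold integral of this force.

The law works in rounds. It carries an estimate $\alpha$ and a rate $\nu$, initially $\alpha=0$ and $\nu=\Lambda k\varepsilon$. A frequency $\beta$ is *consistent* with a round if
$$k|\beta-\alpha|\le\nu/\Lambda\quad\text{and}\quad|X_0^\beta-v|\le\delta_0\ \text{ throughout the round}.$$
Between rounds, $\alpha$ is replaced by the least consistent $\beta$, and $\nu$ by $\nu/\Lambda$. Each round is described in its own units: it starts at $t=0$, times are multiplied by $\nu$, frequencies are divided by $\nu$, and $X_l$ is multiplied by $\nu^l$.

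*Acquisition rounds.* Initially let the time $\tau$ be a multiple of $1+|(z,\dots,z^{(k-1)})|$, with a factor depending only on $k$, such that for all $|\theta|\le1$
$$|X_l^\theta|\le a\tau^l/l!,\qquad1\le l\le k. \tag{9}$$
As long as $\tau>1$ in the units of the round, set $J=\lceil\tau\rceil$ and apply
$$v=\tfrac a2\varrho(t)e^{i(\alpha+1)t}.$$
The envelope $\varrho$ rises linearly from $0$ to $1$ in unit time, stays at $1$ for time $4J$, and returns to $0$ in unit time. Afterwards multiply $\tau$ by $11$.

*Cancellation rounds.* Once $\tau\le1$, start a reference trajectory $\zeta$ that agrees with $z$ up to derivative $k-1$. Define $Z_l^\alpha=(D-i\alpha)^{k-l}\zeta$. From now on, $v$ is generated from $\tilde z=z-\zeta$ by one fixed holding law. This law is designed, in the original units, for the known plant $\tilde z^{(k)}=v+d$ with exact state, $|d|\le3/4$ and the limits in (7). That plant has margin one, so Lemma 3 applies.

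The rounds have $J=1,3,9,\dots$ and last for time $\pi J$. Put $J'=\min(J,k)$ and $Z_l=e^{-i\alpha t}Z_l^\alpha$. Let $P$ be the Taylor polynomial of degree $J'-1$ of $Z_{J'}$ at $t=0$. The reference is continued by
$$Z_{J'}(t)=\chi(t)P(t)+\frac{\sin^{2J}(t/J)}{16\,m_J},\qquad m_l=4^{-J}\sum_{r=-J}^J\binom{2J}{J+r}\Big|\frac{2r}J\Big|^l, \tag{10}$$
where the second term, the probe, is omitted if $J\ge k$. The other $Z_l$ follow by differentiation and integration.

The cutoff $\chi$ is the indicator of $(-\infty,0]$ convolved $J'$ times with the indicator of $[0,1]$, as in [14]. It falls from $1$ to $0$ on $[0,J']$, and $|\chi^{(r)}|\le2^r$ for $r\le J'$. The first round with $J\ge k$ is the last. It leaves $\zeta\equiv0$, and the law stops at the end of the current holding block.

### D. Candidates and Switching

A candidate starts at a time $t_0$ with $u=\bar u$, and records $Y=2+\sup_{[t_0-1,t_0]}|y|$. It then proceeds as follows.

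1. Wait for time $Y$.
2. Run a holding law for the first $j_0$ chains for time $Y^{M_0}$.
3. For $j=j_0+1,\dots,N$, recover chain $j$ while holding chains $1,\dots,j-1$. Then, at the end of a block, change to a holding law for chains $1,\dots,j$.
4. Continue the last holding law forever.

Outside recoveries, $u_c=0$. To recover chain $j$, the candidate uses
$$u_c=\tfrac14\big(g_0+\operatorname{Re}(g_1v\,e^{i\bar\omega_jt})\big),\qquad z=\frac8{c_j}\,\rho_H*\big(e^{-i\bar\omega_jt}\hat\xi_{j,0}\big). \tag{11}$$
Here $\rho_H(t)=\rho(t/H)/H$, and $\rho$ is the indicator of $[0,1]$ convolved with a fixed smooth probability density supported in $[0,1]$. The parameters $g_0,g_1,c_j,H,R$ depend on $j$. The offset $g_0/4$ is ramped on in time $1/R$ with $v=0$. After a further time $2H$, the recovery law is run on $z$. The offset is then ramped off.

A candidate is *rejected* if it finds no consistent frequency, or if $|y(t)|>M$ at some $t\ge t_0+Y^M$. The integers $j_0,M_0,M$ are among its parameters.

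There are countably many candidates with rational parameters. List those for which $\bar u\in\operatorname{int}\mathcal U$ and the input is admissible for every measurement record. This list does not depend on the plant. The controller runs the listed candidates in order, moving on at each rejection. Before starting a candidate, it moves $u$ slowly along a segment to $\bar u$ and waits for one time unit.

## V. Stability Analysis

### A. Recovery of a Single Chain

The point of the next lemma is that $\delta_0$ does not depend on $k$.

**Lemma 4.** For every $k\ge1$ and $R>0$ there is a number $X(k,R)$ such that the following holds for all small $\varepsilon$. From every initial state of (7), the recovery law respects the limits and stops with $v=0$ and $|(z,\dots,z^{(k-1)})|\le X(k,R)$. Its running time is bounded by a polynomial in the initial norm.

*Proof.* The updates keep $|\alpha|\le2\varepsilon$, and $\nu\le\Lambda k\varepsilon$. Hence the acquisition input obeys the limits for small $\varepsilon$, whatever is measured. The holding law obeys them by construction.

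The binomial theorem gives
$$X_l^\beta=\sum_{r=0}^{k-l}\binom{k-l}r\big(-i(\beta-\alpha)\big)^rX_{l+r}^\alpha, \tag{12}$$
where the $r$th coefficient has modulus at most $(k|\beta-\alpha|)^r/r!$. The same identity holds for $Z$.

We show by induction that each round starts with
$$k|\alpha-\theta|\le\nu/\Lambda. \tag{13}$$
This holds initially. It makes $\theta$ consistent, so every consistent $\beta$ satisfies
$$|X_0^\beta-X_0^\theta|\le2\delta_0\quad\text{throughout the round}. \tag{14}$$
Write $\Omega=k|\beta-\theta|$ in the units of the round, so that $\Omega\le2/\Lambda$. To propagate (13), it suffices to prove $\Omega\le16\delta_0/a=\Lambda^{-2}$.

*Step 1: Acquisition.* During these rounds $|X_0^\theta|\le a$. Integrating from (9) gives $|X_l^\theta(t)|\le a(\tau+t)^l/l!$. A round lasts $2+4J\le10\tau$, so (9) persists with $11\tau$ in place of $\tau$. Moreover, $|X_l^\theta|\le ae^{11J}$ throughout the round.

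Multiply all signals by $e^{-i\theta t}$, so that $DX_l^\theta=X_{l-1}^\theta$. Where $\varrho=1$, the input is a tone of frequency $\tilde\nu$ with $|\tilde\nu-1|\le1/\Lambda$. Define
$$\Delta g(t)=\tfrac12\big(g(t)-g(t-\pi/\tilde\nu)\big).$$
This operator fixes the tone, does not increase the supremum norm, and satisfies $|\Delta g|\le2\sup|\dot g|$.

Evaluate $\Delta^J$ at the end of the interval on which $\varrho=1$. For $l\le J$ we obtain $|\Delta^JX_l^\theta|\le2^la$, and for $l>J$ we obtain $|\Delta^JX_l^\theta|\le2^Jae^{11J}$. Also, $\Delta X_1^\theta$ is half the integral of $v+w$ over a half period. Therefore
$$|\Delta^JX_l^\theta|\le a(2e^{11})^l,\qquad|\Delta^JX_1^\theta|\ge\frac a{2\tilde\nu}-2\delta_0\ge\frac a4 .$$
Apply $\Delta^J$ to $X_0^\beta-X_0^\theta$ and use (12) and (14):
$$2\delta_0\ge\frac{a\Omega}4-a\sum_{r\ge2}\frac{(2e^{11}\Omega)^r}{r!}\ge\frac{a\Omega}8 .$$
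Thus $\Omega\le16\delta_0/a$.

From one round's units to the next, $\tau$ is multiplied by $11/\Lambda$. Acquisition therefore ends after a number of rounds logarithmic in the initial norm. The elapsed time and $1/\nu$ are then polynomially bounded in that norm.

*Step 2: Size of the reference.* We also prove by induction that each cancellation round starts with
$$|Z_l|\le\Gamma^{-J},\qquad1\le l\le k. \tag{15}$$
For $J=1$ this follows from (9), (12), (13) and $\tau\le1$.

Split the reference into the two parts of (10), assigning the initial values to the first. By the Leibniz rule, the first part has force at most $(3e/\Gamma)^J$. Integration over time $\pi J$ costs a factor of at most $e^{\pi J}$. Hence all coordinates of this part are at most $(200/\Gamma)^J\le1/64$.

For the probe, let $t_1=\pi J/2$. Then
$$\sin^{2J}(t/J)=4^{-J}\sum_{r=-J}^J\binom{2J}{J+r}e^{2ir(t-t_1)/J}.$$
Its $l$th derivative has modulus at most $m_l$, with equality at $t_1$ for even $l$. The $m_l$ are moments of a probability distribution on $[0,2]$, with $m_0=1$, and the term $r=J$ gives $m_J\ge2^{-J}$. Hölder's inequality and the bound on the support give
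$$m_{J-l}\le m_J^{1-l/J}\le2^lm_J\quad(0\le l\le J),\qquad m_{J-1}\ge m_J/2 .$$
So coordinate $l$ of the probe is at most $2^l/16$ for $l\le J$. For $l>J$ it is at most $2^Je^{\pi J}/16\le47^l/16$. Since $J-1$ is even, coordinate one has modulus at least $1/32$ at $t_1$. Adding the two parts yields
$$|Z_l|\le47^l/8\quad(0\le l\le k),\qquad|Z_1(t_1)|\ge1/64, \tag{16}$$
the second bound holding in every round but the last. By (12), whenever $k|\beta-\alpha|\le1/\Lambda$,
$$|Z_0^\beta|\le\tfrac18e^{47/\Lambda}\le\tfrac14,\qquad|Z_1^\beta-Z_1^\alpha|\le6(e^{47/\Lambda}-1)\le\tfrac1{128}. \tag{17}$$

*Step 3: Tracking and identification.* By (13) and (17), the error satisfies $(D-i\theta)^k\tilde z=v+w-Z_0^\theta$ with $|w-Z_0^\theta|\le1/2$. Its initial state is zero. Let $X(k,R)$ be the bound of Lemma 3(a) for its holding law. While the state of $\tilde z$ is at most $X(k,R)+1$, the terms containing $\theta$ amount to at most $1/4$ for small $\varepsilon$. The total disturbance is then at most $3/4$. By continuity, the state of $\tilde z$ never exceeds $X(k,R)$.

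For small $\varepsilon$ it follows that $|(D-i\beta)^k\tilde z-(D-i\theta)^k\tilde z|\le\delta_0$. Now $\partial_\beta Z_0^\beta=-ikZ_1^\beta$. Combining this with (14), (16) and (17) gives
$$3\delta_0\ge|Z_0^\beta(t_1)-Z_0^\theta(t_1)|=k\Big|\int_\theta^\beta Z_1^{\beta'}(t_1)\,d\beta'\Big|\ge\frac\Omega{128}.$$
Hence $\Omega\le384\delta_0\le16\delta_0/a$, and (13) propagates.

*Step 4: The residual.* At the end of a round with $J<k$, we have $Z_1=\dots=Z_J=0$. The change of units multiplies $Z_l$ by $\Lambda^{-l}$, so by (16) every coordinate becomes at most $(47/\Lambda)^J$. In the new units, the update of $\alpha$ has $k|\beta-\alpha|\le1$, and by (12) it costs a factor of at most $e$. Since $\Lambda\ge47e\Gamma^3$, the new coordinates are at most $\Gamma^{-3J}$. This is (15) for the next round.

The number of cancellation rounds depends only on $k$, so the total time is polynomial in the initial norm. After the last round $z=\tilde z$, which proves the lemma. ∎

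### B. Authority Left for the Next Chain

Holding the earlier chains disturbs chain $j$. The next lemma bounds this effect independently of their number.

Let $\omega=\omega_j>0$. Consider pairs $(g_0,g_1)\in\mathbb R^m\times\mathbb C^m$ such that $g_0+\operatorname{Re}(g_1e^{i\omega t})$ is $1$-admissible and, for $j'<j$,
$$p_{j'}Bg_0=0\ \text{ if }\omega_{j'}=0,\qquad p_{j'}Bg_1=0\ \text{ if }\omega_{j'}=\omega. \tag{18}$$
Let $c_j$ be the maximum of $|p_jBg_1|$ over this compact set. The independence noted in Section III-B gives $c_j>0$. After a time shift, a maximizing pair has $p_jBg_1=c_j$. These are the parameters approximated in (11).

**Lemma 5.** Let $0<\mu\le1$ and $\delta<\mu\delta^*$. There is $\eta_j>0$ with the following property. Suppose that $|I|\ge1/\eta_j$, that $u_h$ is $\mu$-admissible, and that the first $j-1$ components of $\mathcal F_I(u_h,d)$ have norm at most $\eta_j|I|$. Then its $j$th component has modulus at most $3\mu c_j|I|$.

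*Proof.* Otherwise there is a sequence of counterexamples on intervals $I=[0,H]$, with $H\to\infty$ and $\eta_j\to0$.

For each one, construct a $\mu$-admissible $u'$ block by block. In each block use (3), with disturbance $-d$, and with $Q$ equal to the effect accumulated so far, rotated to the start of the block. Then $|Q^+|^2\le|Q|^2-4\eta T|Q|+K$. Thus $Q$ stays bounded, and $\mathcal F_I(u',-d)=O(1)$.

The signal $u''=(u_h+u')/(2\mu)$ is $1$-admissible, and
$$2\mu\,\mathcal F_I(u'',0)=\mathcal F_I(u_h,d)+O(1).$$
Along a subsequence, the means of $u''$ and $e^{-i\omega t}u''$ over $I$ converge to some $g_0$ and $g_1$. They satisfy (18), and $|p_jBg_1|\ge3c_j/2$.

Extend $u''$ by constants outside $I$. Average its shifts $u''(t+s)$ over $s\in I$ with the normalized weight $1+\cos\omega s$. The averages are $1$-admissible and converge pointwise to $g_0+\operatorname{Re}(g_1e^{i\omega t})$. This contradicts the definition of $c_j$. ∎

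### C. Boundedness of the State

**Theorem 1.** Let $\kappa=\delta_0/25$, an absolute constant. Let the plant (1) satisfy Assumptions 1–3, let $\delta_y$ be finite, and suppose that either

(i) $\delta<\kappa\delta^*$, or

(ii) $\delta<\delta^*$ and every nonzero imaginary eigenvalue of $A$ is semisimple.

Then the controller of Section IV switches finitely many times, and
$$\limsup_{t\to\infty}|x(t)|\le X_\infty$$
for every initial state and all $|d|\le\delta$, $|d_y|\le\delta_y$. The bound $X_\infty$ depends on the plant, the limits, $\delta$ and $\delta_y$, but not on the initial state or the signals.

*Proof.* Steps 1 and 2 construct a listed candidate that is never rejected, whatever its starting state. Step 3 treats the switching.

The observable part of $x(t_0)$ is $O(Y)$, since $u$, $d$ and $d_y$ are bounded on $[t_0-1,t_0]$. After the wait of length $Y$, the stable modes therefore contribute $O(1)$ to $y$, and Lemma 2 applies. By Assumption 2, the remaining modes grow at most polynomially in time.

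Let $\mathcal K$ be the convex set of pairs $(u-u^*,\dot u)$ allowed by Definition 1. By Assumption 3, it contains the origin in its interior.

*Step 1: Case (ii).* Choose $\mu<1$ with $\delta<\mu\delta^*$, and take $j_0=N$. All chains are regular. By Lemma 3(b), they enter a fixed ball in a time polynomial in $Y$ and stay there. Hence the candidate is never rejected if $M$ is large. Its input pair lies in $\mu\mathcal K+O(\varepsilon)\subset\mathcal K$ for every measurement record. All parameters can be taken rational, so the candidate is listed.

For a known plant with any Jordan structure, take $\bar\omega_j=\omega_j$. All chains are again regular, which proves the second claim of Proposition 1.

*Step 2: Case (i).* Take $\mu=\kappa$, and let $j_0$ be the number of zero-frequency chains. These are regular. For large $M_0$, Lemma 3(b) places them in a fixed ball before the first recovery begins.

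Suppose that chains $1,\dots,j-1$ are being held, with a bound $X'$ independent of $\varepsilon$. By (18), the resonant terms of $u_c$ in these chains are $O(\varepsilon)$. Integrate the nonresonant terms by parts. The first $j-1$ components of $\mathcal F_I(u_c,0)$ then have norm at most
$$K_0+O(R+\varepsilon)|I|, \tag{19}$$
where $K_0$ depends only on the plant and the limits. All holding laws are designed for this $K_0$. For small $R$ and $\varepsilon$, Lemma 3 therefore keeps the bound $X'$ in force during the recovery.

By (4) and (19), on every interval $I$ of length $H$ the first $j-1$ components of $\mathcal F_I(u_h,d)$ have norm at most $2X'+K_0+O(R+\varepsilon)H$. Thus Lemma 5 applies when $H$ is large and $R,\varepsilon$ are small. Convolution with $\rho_H$ is an average of means over such intervals, so
$$\big|\rho_H*\big(e^{-i\bar\omega_jt}p_j(Bu_h+Ed)\big)\big|\le3\mu c_j+O(\varepsilon H).$$
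Since $|\dot v|\le R$ and $\omega_j>0$, we also have
$$\rho_H*\big(e^{-i\bar\omega_jt}p_jBu_c\big)=\frac{c_j}8v+O(H^{-1}+RH+\varepsilon).$$

Put $\theta=\omega_j-\bar\omega_j$ and apply $(D-i\theta)^{k_j}$ to the signal $z$ in (11). By (5), $\hat\xi_{j,0}-\xi_{j,0}=O(1)$ once $\varepsilon X'\le1$. This error and the $O(1)$ terms of (4) are each convolved with $(D-i\theta)^r\rho_H$ for some $r\ge1$. These kernels have $L^1$ norm $O(H^{-1}+\varepsilon)$. Consequently
$$(D-i\theta)^{k_j}z=v+w,\qquad|w|\le24\mu+O(H^{-1}+RH+\varepsilon H).$$
Choose $H$ large, then $R$ small, then $\varepsilon$ small. This gives $|w|\le25\mu=\delta_0$, so Lemma 4 applies.

For $l<k_j$, the same computation shows that $(c_j/8)(D-i\theta)^lz$ differs by a bounded amount from $\rho_H*(e^{-i\bar\omega_jt}\xi_{j,l})$. By (4), the vector of these convolutions is a triangular matrix times $e^{-i\bar\omega_jt}\xi_j(t)$, plus a term bounded in terms of $H$. The diagonal entries are $1+O(\varepsilon H)$. So the state of $z$ and $\xi_j$ bound each other, up to constants independent of $\varepsilon$.

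Chain $j$ therefore lies in a fixed ball when the recovery stops. The final ramp and the wait for the end of a block take bounded time. Lemma 3(a) now supplies a holding law for chains $1,\dots,j$, with a bound independent of $\varepsilon$. This completes the induction on $j$.

There are finitely many conditions on $\varepsilon$, which is chosen after all the holding laws and all the $H$ and $R$. For every measurement record, the input pair lies in $(\mu+\tfrac14)\mathcal K+O(R+\varepsilon)\subset\mathcal K$. With rational parameters, the candidate is therefore listed. Each stage takes a time polynomial in the state at its start, so the total time is polynomial in $Y$. For large $M$, the candidate is never rejected.

*Step 3: Switching.* The controller cannot pass the candidate just constructed, whose position in the list does not depend on the initial state. It therefore stops at that candidate or at an earlier one. Hence $\limsup|y|$ is at most the largest $M$ among these finitely many candidates.

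Choose $L$ with $A-LC$ Hurwitz. The identity
$$\dot x=(A-LC)x+L(y-d_y)+Bu+f+Ed$$
then gives $X_\infty$. ∎

**Remark 1.** When $f=0$, scaling $\mathcal U$ and $\mathcal V$ by a common factor scales $\delta^*$ by that factor. Suppose that Assumptions 1 and 2 hold and that, for each disturbance of amplitude at most $\delta$, some admissible input keeps $x$ bounded. That input may use the plant and the future of the disturbance. Then the adaptive controller succeeds with limits enlarged by the absolute factor $2/\kappa$. In case (ii), any factor greater than one suffices.

**Remark 2.** An open-loop stable plant with the integral error states of [1] has no nonzero imaginary eigenvalue. It falls under case (ii) whenever the extended plant satisfies Assumptions 1 and 3.

**Remark 3.** The constants (8) give a value of $\kappa$ below $10^{-37}$, and no useful estimate of $X_\infty$ or of the transient is obtained. The content of case (i) is that the loss of margin is bounded uniformly over all orders, parameters and limits. The theorem does not address $\delta=\delta^*$.

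## VI. A Family in Which Part of the Margin Is Lost

Identify $\mathbb R^2$ with $\mathbb C$, take $\tau_0=0$, and consider
$$(D-i\omega)^2z=u+d,\qquad y=(z,\dot z),\qquad|u|\le1,\quad|\dot u|\le R. \tag{20}$$
For $0<\omega\le R$, every unit-amplitude input rotating at $\omega$ is admissible, so (2) gives $\delta^*=1$.

**Proposition 2.** There is an absolute $\delta_1<1$ with the following property. For every interval $I\subset(0,R]$ of positive length and every deterministic controller, there are $\omega\in I$, an initial state and a disturbance $|d|\le\delta_1$ for which $|z(t)|\to\infty$ in (20).

*Proof.* Put $\epsilon=10^{-5}$, $F=\epsilon/36^2$ and $G_\omega=-2i\omega\dot z-\omega^2z$, so that $(D-i\omega)^2z=\ddot z+G_\omega$. We construct $z=re^{i\varphi}$ in stages, together with nested closed intervals $I_j\subset I$.

Stage $j$ uses units in which $|I_j|=4$ and the unit of acceleration is $F$. It starts with
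$$r=1,\qquad\dot r\ge1/20,\qquad|\dot z-i\omega z|\le5\quad(\omega\in I_j). \tag{21}$$
For $j=0$, take $\dot z=(1/20+i\omega_c)z$, where $\omega_c$ is the center of $I_0$. Let $I_{j+1}$ be the end quarter of $I_j$ farther from the starting value of $\dot\varphi$.

At closely spaced sampling times, let $u_s$ be the current input, kept as a number in the unit disc. Choose $\omega_s\in I_{j+1}$ minimizing $\operatorname{Re}(\overline{u_s}G_\omega)$. Until the next sample, let
$$\ddot z=-G_{\omega_s}+\epsilon u_s .$$
The stage ends when $r=16$.

*Step 1: Growth.* In polar coordinates,
$$\ddot r\ge r(\dot\varphi-\omega_s)^2-\epsilon,\qquad|D(r^2\dot\varphi)-2\omega_sr\dot r|\le\epsilon r .$$
The first inequality gives $\dot r^2\ge1/400-30\epsilon$. So $\dot r\ge1/25$, and the stage lasts at most $375$ time units.

By symmetry, suppose that $I_{j+1}$ is the left quarter, with right endpoint $\omega_+$. The quantity $\ell=r^2(\dot\varphi-\omega_+)$ starts at one or more, and $\dot\ell\ge-2r\dot r-\epsilon r$. While $r\le6/5$, this gives $\ell\ge1/2$ and hence $\ddot r\ge1/7-\epsilon$. At the end of the stage, therefore, $\dot r^2\ge2/35-30\epsilon\ge1/25$.

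Let $V=\dot z-i\omega'z$, where $\omega'$ is the center of $I_{j+1}$. Then
$$D|V|^2\le2(\omega_s-\omega')^2r\dot r+2\epsilon|V|\le\tfrac14D(r^2)+2\epsilon|V| .$$
Since $25+255/4+7500\epsilon<100$, we have $|V|\le10$ throughout. Thus $|\dot z-i\omega z|\le18$ for $\omega\in I_{j+1}$.

The next stage multiplies the unit of length by $16$ and the units of time and speed by $4$, so (21) is restored. Each stage lasts at least $3/2$ of its own time units, because $\dot r\le|V|\le10$. Hence $z$ is defined for all time and $|z|\to\infty$.

*Step 2: The disturbance.* Since $\partial_\omega G_\omega=-2i(\dot z-i\omega z)$, we have $|G_\omega-G_{\omega_s}|\le36F$ on $I_{j+1}$ in the original units. At a sampling time, the disturbance that explains the motion under $\omega\in I_{j+1}$ is
$$d_\omega=G_\omega-G_{\omega_s}-(1-\epsilon F)u_s .$$
The choice of $\omega_s$ makes the cross term in $|d_\omega|^2$ nonpositive. Therefore
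$$|d_\omega|^2\le(1-\epsilon F)^2+(36F)^2=1-\epsilon F+\epsilon^2F^2<1 .$$
Fix $\delta_1<1$ with $\delta_1^2$ above this number. Within a stage, $u$ and $G_\omega$ are Lipschitz in time with constants known in advance. Sufficiently fast sampling therefore gives $|d_\omega|\le\delta_1$ at all times. The frequency in $\bigcap_jI_j$ has the required property. ∎

Thus $\kappa$ cannot be replaced by one in Theorem 1, even if the state is measured exactly and a single parameter is uncertain in an arbitrarily small interval.

## VII. Conclusion

Consider stabilizable and detectable linear plants that have no exponentially unstable mode and can be trimmed inside the magnitude limit. For these plants, the absence of a model costs at most an absolute factor in the disturbance margin under magnitude and rate limits. It costs nothing when the nonzero imaginary eigenvalues are semisimple, while deterministic controllers must lose part of the margin on some plants with a repeated undamped mode. The best value of $\kappa$ remains open, as does a design with useful transients.

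## Appendix A: Proof of Lemma 2

For $s\in[0,1]$,
$$y(t-s)=\sum_\omega Ce^{-As}\Pi_\omega(x(t)-x^*)+O(1).$$
The sum is one of the functions over which the fit is taken, so the best fit differs from it by $O(1)$ in $L^2$. Write the difference as $\sum_\omega\phi_\omega$. Each entry of $\phi_\omega$ lies in the kernel of $(d/ds+i\omega)^n(d/ds+i\tilde\omega)^n$.

These kernels have dimension $2n$ and depend continuously on $\tilde\omega$. They are linearly independent as long as each $|\tilde\omega-\omega|$ is at most a third of the smallest gap between frequencies. By compactness, each $\phi_\omega$ is $O(1)$, together with its first $2n$ derivatives at zero. Hence
$$\hat Y_{\omega,r}=CA^r\Pi_\omega(x-x^*)+O(1),\qquad r\le2n .$$

Expand $\hat q_j-q_j=O(\varepsilon)$ in the Jordan chains of frequency $\omega_j$. Let $e_j$ be the part belonging to chains longer than $k_j$, all of which precede chain $j$. Put $\tilde q_j=\hat q_j-e_j$. Then $\tilde q_j=q_j+O(\varepsilon)$ and $\tilde q_j(A-i\omega_j)^{k_j}=0$. For small $\varepsilon$, the quantities
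$$\xi_{j,l}=\tilde q_j(A-i\omega_j)^l(x-x^*)$$
are coordinates, and they satisfy (4).

It remains to express $e_j$ through the new coordinates of the longer chains. For this we refine the choice of $e_j$ inductively in $j$. Suppose that the longer chains have already been redefined. Together with the original chains of length at most $k_j$, they form a basis of the left generalized eigenspace, uniformly for small $\varepsilon$. Take the expansion of $\hat q_j-q_j$ in this basis. The properties above are unchanged, and $e_j$ is now an $O(\varepsilon)$ combination of the new rows of earlier chains. The span of those rows is invariant under $A$.

Finally,
$$\hat\xi_{j,l}=(\tilde q_j+e_j)(A-i\bar\omega_j)^l(x-x^*)+O(1).$$
Expanding in powers of $\omega_j-\bar\omega_j$ gives (5). ∎

## Appendix B: Proof of Lemma 3

Let $F_{j'}$ be the forcing term in the last equation of (4) for chain $j'$. The identity $\sum_{l'<l}\binom{l'}r=\binom l{r+1}$ gives
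$$\dot\sigma_{j',l}=i\omega_{j'}\sigma_{j',l}+\gamma\sum_{l'<l}\sigma_{j',l'}+F_{j'}+O(\gamma). \tag{22}$$
On a block taken as $[0,T]$, let $G_{j'}=\int_0^Te^{-i\omega_{j'}t}F_{j'}\,dt$. By (3) and the selection rule,
$$\langle\hat Q,G\rangle\le\big(-2\eta T+2+K_0+\eta T+O(\varepsilon T)\big)|\hat Q|\le-|\hat Q| \tag{23}$$
for large $T$ and small $\varepsilon$. Fix such a $T$. Constants below may depend on $T$, but not on $\gamma$ or the saturation levels.

Number the pairs $(j',l)$ lexicographically by $\iota=1,\dots,n'$. Put $\lambda_\iota=b_\iota/\gamma$, where $1/(nT)=b_1\ge b_2\ge\dots\ge b_{n'}>0$ and $b_{n'+1}=0$. If $\varepsilon$ is small relative to $\gamma$, then (5) gives
$$|\hat\sigma_\iota-\sigma_\iota|\le K+\gamma\sum_{\iota'}|\sigma_{\iota'}|. \tag{24}$$
The sum runs over $\iota'<\iota$ if the chains are regular, and over all $\iota'\le n'$ otherwise.

Let $\Phi_\lambda(\sigma)$ equal $|\sigma|^2/2$ for $|\sigma|\le\lambda$ and $\lambda|\sigma|-\lambda^2/2$ otherwise. It is invariant under rotation, and its gradient $\mathrm{sat}_\lambda$ is $1$-Lipschitz. Define
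$$W_\iota=\sum_{\iota'\le\iota}\Phi_{\lambda_{\iota'}}(\sigma_{\iota'}),\qquad\mathcal S_\iota=\{W_{\iota'}\le\lambda_{\iota'}^2/2\text{ for all }\iota'\le\iota\}.$$
On $\mathcal S_\iota$, the first $\iota$ coordinates are unsaturated.

Suppose that a block starts in $\mathcal S_{\iota-1}$ in the regular case, or in $\mathcal S_{n'}$ in the general case. Then the errors (24) are $O(1)$ up to index $\iota$. For these indices, (22) gives
$$e^{-i\omega_{j'}T}\sigma_{j',l}^+-\sigma_{j',l}=G_{j'}+\gamma T\sum_{l'<l}\sigma_{j',l'}+O(\gamma)=O(1).$$
Let $s_{\iota'}=\mathrm{sat}_{\lambda_{\iota'}}(\sigma_{\iota'})$ for $\iota'\le\iota$, and let $Q_{j'}$ be the sum of those $s_{\iota'}$ that belong to chain $j'$. Then $|\hat Q-Q|\le K(1+\lambda_{\iota+1})$ and $\gamma T|Q|\le1$. Using (23),
$$\begin{aligned}W_\iota^+-W_\iota&\le\langle Q,G\rangle+\frac{\gamma T}2\Big(|Q|^2-\sum_{\iota'\le\iota}|s_{\iota'}|^2\Big)+K\\&\le-\frac{\gamma T}2\sum_{\iota'\le\iota}|s_{\iota'}|^2+K(1+\lambda_{\iota+1}).\end{aligned} \tag{25}$$

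Choose $b_{\iota+1}\le Tb_\iota^2/(16K)$ successively, and then choose $\gamma$ small. There are two cases.

- If $W_\iota\ge\lambda_\iota^2/8$, then $\sum|s_{\iota'}|^2\ge\lambda_\iota^2/4$. By (25), $W_\iota^+-W_\iota\le K-Tb_\iota^2/(16\gamma)\le-1$.
- If $W_\iota<\lambda_\iota^2/8$, then $W_\iota^+\le\lambda_\iota^2/8+K(1+\lambda_\iota)\le\lambda_\iota^2/2$.

Thus the bounded set $\mathcal S_{n'}$ is invariant at block times. For small $\gamma$ it contains the ball of radius $X$, because $|\sigma|\le K|\xi|$ and every $\lambda_\iota$ with $\iota\le n'$ tends to infinity. The motion within a block is bounded, which proves (a).

In the regular case every $\mathcal S_\iota$ is invariant. Once $\mathcal S_{\iota-1}$ is entered, $\mathcal S_\iota$ is entered within $\lceil W_\iota\rceil$ blocks, and $W_\iota\le K|\xi|^2$. The state grows at most polynomially in the meantime. Induction on $\iota$ proves (b). ∎
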